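# When Can a Kidney Exchange Be Forecast from Its Match Records?

Claude

*Autonomous unpublished manuscript*

## Abstract

A kidney exchange can tell a new patient what to expect only if its past is a guide to its future. Recent work forecasts patient outcomes from match records, and supports this with a bound on the shift in patient *features* near steady-state. We ask whether the recorded *outcomes* can be trusted, and show that in pairwise exchange the answer depends on when the crossmatch test is run. If failed swaps are removed before the matching is committed, then for every population and every weighting, a record of $n$ patients estimates match and waiting-time scores at the rate of $n$ independent samples, up to a bias bounded by the distance from steady-state. The same record suffices to calibrate priority points. If the matching is committed first, any positive failure rate destroys these guarantees. A maximum-matching policy with three priority tiers can then simulate arbitrary Boolean computation. It can remember its opening pool for exponentially long, and long-range forecasting is PSPACE-hard.

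## 1 Introduction

Many patients with kidney failure have a willing living donor whose organ they cannot accept. A *kidney exchange* lets such patients trade donors [Roth *et al.*, 2005]. Whether to rely on an exchange depends on how likely a transplant is and how long it will take, so patients need forecasts.

Durvasula *et al.* [2022] propose to learn these forecasts from the *match record*, the list of patients who have left the exchange together with their outcomes. Their theory addresses the shift between the features of departing and arriving patients, under a Gaussian model. Their experiments suggest a broader principle: once an exchange is old enough, its record predicts its outcomes, whatever its size. A statement about features cannot establish this. Outcomes are produced jointly by an optimization over the whole pool, and each round's leftovers enter the next.

Existing theory covers only parts of the question. Akbarpour *et al.* [2014] prove rapid mixing for a market of statistically identical agents. Moyal and Perry [2017] and Moyal *et al.* [2023] show that greedy priority policies on finitely many classes do not amplify perturbations. Even rapid mixing gives weak learning bounds here. The standard blocking argument [Yu, 1994; Mohri and Rostamizadeh, 2008] counts one sample per mixing time, however many patients pass through in that time. Crossmatch failures have been studied mainly as a source of lost transplants [Dickerson *et al.*, 2013; Blum *et al.*, 2015].

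This paper makes three **contributions**, all for exchanges built from two-way swaps.

- We prove that the match record is as informative as an independent sample when crossmatches are resolved before the matching is committed (Theorem 3.2). The population, the weights and the market size are arbitrary. The effective sample size is the number of patients, and the steady-state parameter of Durvasula *et al.* bounds the bias.
- We show that replaying one record evaluates all point systems at once (Theorem 4.1). This gives a method for setting priority points with a finite-sample guarantee.
- We prove that the principle is false when the matching is committed first, *however small the failure probability* (Theorem 5.1). Bistability and undecidability are known in loss and queueing networks [Gibbens *et al.*, 1990; Gamarnik, 2002], and optimizing a matching policy under abandonment is NP-hard [Yan and Varma, 2026]. Our hardness concerns predicting a fixed, standard policy, each round of which is a polynomial-time maximum matching.

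## 2 Preliminaries

Each patient-donor pair is a vertex $v$ with features $x_v$ in a standard Borel space $\mathcal F$. Round $t$ has three steps.

1. A set $A(t)$ of Poisson($\lambda$) many vertices arrives, with i.i.d. features.
2. A set of disjoint swaps is carried out, and their vertices leave.
3. Each remaining vertex independently expires with probability $\delta\in(0,1)$.

Let $V(t)$ be the pool at the end of round $t$. The *match record* $R_T$ consists of the vertices that left in rounds $1,\dots,T$. We set $O(v)=1$ if $v$ is transplanted and $O(v)=0$ if it expires. The waiting time $W(v)$ is the number of $t$ with $v\in V(t)$.

Features determine which swaps *appear* compatible, and also each patient's sensitization (CPRA) $c_v\in[0,1]$. An apparently compatible swap $\{u,v\}$ passes the physical *crossmatch* with probability $(1-c_u)(1-c_v)$, independently across pairs and once and for all.

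The weight of a swap is any function of the features of its vertices and the times they have waited. To break ties, we give each vertex a uniform lottery number and order swaps lexicographically by their sorted lottery numbers. Of two matchings with equal weight, we prefer the one containing the first swap on which they differ.

We compare two protocols.

- **Match-first.** Select the best matching among apparently compatible swaps not already known to fail. Test its swaps and carry out those that pass. The other vertices stay in the pool. This is the order of events described by Durvasula *et al.* [2022].
- **Test-first.** Carry out the best matching among the swaps that pass. To find it, one may select a matching, test it, delete the failures, and re-solve until every selected swap passes.

Give every vertex an expiry coin in each round from its arrival onward, whether or not it is still in the pool. Call it *unexpired* until one of these coins comes up. With arrivals in all rounds $t\in\mathbb Z$, a given round ends with no unexpired vertex with probability at least $e^{-\lambda/\delta}$. By the ergodic theorem, such rounds occur arbitrarily far in the past. The pool is then empty, so the exchange has a well-defined stationary version, which we call its *steady state*.

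Write $n=\lambda T$. For an exchange that opens empty, the *steady-state parameter* is the ratio of expected departures to expected arrivals:
$$\tau(T)=\frac{\mathbb E|R_T|}{n},\qquad 1-\tau(T)=\frac{\mathbb E|V(T)|}{n}\le\frac1{\delta T}.$$

## 3 Learning in Test-First Exchanges

### 3.1 Scoring a Forecast

Fix an integer horizon $\ell\ge1/\delta$. For a function $h:\mathcal F\times\{0,\dots,\ell-1\}\times\{0,1\}^2\to[0,1]$, define the *score* of a vertex by
$$h(v)=\frac1\ell\sum_{a=0}^{\ell-1}h\big(x_v,\,a,\,O(v),\,\mathbf 1[W(v)>a]\big).$$
This form includes the usual losses. For a predicted match probability $g(x)$, the choice $h(x,a,o,s)=(g(x)-o)^2$ gives the Brier score. For a predicted $\alpha$-quantile $g(x)\in\{0,\dots,\ell\}$ of the waiting time given a match, take
$$h(x,a,o,s)=o\,\big((1-\alpha)(1-s)\mathbf 1[a<g(x)]+\alpha s\,\mathbf 1[a\ge g(x)]\big).$$
On matched patients this is the quantile loss for $\min(W,\ell)$, divided by $\ell$. Two such losses score a prediction interval.

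Let $\mathcal H$ be a countable class of such functions, with pseudo-dimension at most $d\ge 1$. In both examples, $d$ is at most twice the pseudo-dimension of the class of predictors. Write $R_T(h)=\sum_{v\in R_T}h(v)$. We compare the record with two targets:
$$\mu(h)=\frac1\lambda\,\mathbb E_{\text{steady}}\sum_{v\in A(0)}h(v),\qquad 
\mu_{T,s}(h)=\frac1{\lambda s}\,\mathbb E\Big[\sum_{t=T+1}^{T+s}\sum_{v\in A(t)}h(v)\ \Big|\ \text{history through round }T\Big].$$
The first is the mean score of an arrival in steady state. The second is the mean score of the next $s$ rounds of arrivals, given the actual pool. For $s=1$ it corresponds to the test distribution of Durvasula *et al.*

### 3.2 Bounding the Shift in Outcomes

Adding one vertex may change the partners of many patients. In a test-first exchange, however, it changes the *pool* by a single vertex. This discrepancy can pass from patient to patient, but it cannot multiply. The first consequence extends the coupling results cited above to batch clearing.

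**Proposition 3.1.** *Two test-first exchanges run with the same randomness from pools $V(0)$ and $V'(0)$ satisfy*
$$\mathbb E|V(t)\triangle V'(t)|\le(1-\delta)^t\,|V(0)\triangle V'(0)|.$$

The same discrepancy has only a bounded effect on the entire record, which gives much more than mixing.

**Theorem 3.2.** *There is a universal constant $C$ such that every test-first exchange that opens empty satisfies, for all $T\ge1/\delta$ and $s\ge1$,*
$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac{R_T(h)}n-\mu(h)\Big|\le C\Big(\sqrt{\frac dn}+1-\tau(T)\Big),\tag{1}$$
$$\mathbb E\sup_{h\in\mathcal H}\big|\mu_{T,s}(h)-\mu(h)\big|\le\frac C{\delta s}\Big(\sqrt{\frac{d\delta}\lambda}+(1-\delta)^T\Big).\tag{2}$$
*Opening with a pool $V(0)$ increases the left side of (1) by at most $7|V(0)|/n$.*

Both results are proved in Appendix A. By (1), the predictor that scores best on the record has expected steady-state score within twice this bound of the best in its class. By (2), steady-state scores also describe the next arrivals of a large exchange, given its current pool.

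The term $\sqrt{d/n}$ cannot be improved even for independent samples. A blocking argument has at most about $\delta T$ samples, so (1) gains a factor of $\lambda/\delta$ in sample size. The two terms also separate size from age: more patients reduce the first, and more rounds reduce the second.

## 4 Calibrating Priority Points

Durvasula *et al.* [2022] observe that priority points are set without a principled method. Consider weights $w_\theta=\sum_{i=1}^k\theta_i\phi_i$ with $\theta\in\mathbb R^k$. Each $\phi_i$ is an integer-valued attribute of a swap, with $|\phi_i|\le\phi_{\max}$ and $\phi_{\max}\ge1$.

To *replay* the exchange, keep its actual arrivals and redraw the lottery numbers, expiry coins and crossmatches once. Then run the test-first protocol from an empty pool with each $\theta$. This needs no model of the feature distribution. Let $R_T^\theta$ be the resulting record and $\mu^\theta$ the true steady-state score.

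**Theorem 4.1.** *If the functions in $\mathcal H$ depend only on features and the match outcome, then for $n\ge1$,*
$$\mathbb E\sup_{\theta\in\mathbb R^k}\sup_{h\in\mathcal H}\Big|\frac{R^\theta_T(h)}n-\mu^\theta(h)\Big|\le C\Big(\sqrt{\frac{d+k^2\log(2\phi_{\max}n)}n}+\frac1{\delta T}\Big).$$

An exchange may therefore search over $\theta$ until the replay gives each group its intended transplants per arrival. The chosen points deliver those rates in steady state, up to the stated error. The proof is in Appendix A.

## 5 Crossmatch Failures in Match-First Exchanges

### 5.1 Amplifying a Discrepancy

An extra vertex reroutes the matching along an alternating path. Under test-first, the interior vertices of that path leave either way. Under match-first, rerouting changes who is paired with a sensitized patient, and hence who returns to the pool. With failure rate $\varepsilon$, a path much longer than $1/\varepsilon$ can turn one discrepancy into several. We use this gain to build logic gates.

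A *NOR network* is a directed graph on $m$ gates, with in- and out-degrees at most two, and a designated output gate of out-degree zero. Its state $z(t)\in\{0,1\}^m$ evolves by setting $z_k(t)=1$ exactly when $z_i(t-1)=0$ for every wire $i\to k$.

A *three-tier policy* gives each patient a priority in $\{1,2,3\}$ and weights each swap by the sum of its two priorities. Like the priority mechanisms of Roth *et al.* [2005], it always selects a matching of maximum cardinality.

**Theorem 5.1.** *Fix $\varepsilon,\delta\in(0,1)$ and $\eta\in(0,1/10]$. There are constants $c,C>0$ with the following property. For every NOR network on $m$ gates and every integer $N\ge C$, there is a match-first exchange with a three-tier policy, finitely many types, CPRA values in $\{0,\varepsilon\}$ and $\lambda\le CmN$. One class of patients, called marked, arrives at a rate $r\in[N,2N]$.*

*For every $z(0)$ there is an opening pool of size at most $\lambda$ such that, with probability at least $1-CmTe^{-cN}$, in every round $t\le T$:*

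- *if the output gate is $0$ at time $t$, no marked patient is transplanted;*
- *if it is $1$, at least $(1-\eta)r$ marked patients are transplanted.*

*The exchange and the pool can be constructed in time polynomial in $m$ and $N$.*

The proof, in Appendix B, does not use the tie-breaking rule. Its compatibility graph has no triangles, so permitting three-way cycles changes nothing.

### 5.2 Consequences for Forecasting

**Corollary 5.2.** *Fix $\varepsilon,\delta,\eta$ as above. The following hold for match-first exchanges with three-tier policies and CPRA values in $\{0,\varepsilon\}$.*

*(a) For arbitrarily large $\lambda$, there is an exchange in which marked patients form a constant fraction of arrivals, and there are two opening pools with the following property. With probability $1-e^{-\Omega(\lambda)}$, for $e^{\Omega(\lambda)}$ rounds, one pool leads to no marked transplants and the other to at least $(1-\eta)r$ per round.*

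*(b) For every large $b$, there is an exchange with $|V(0)|\le\lambda\le\mathrm{poly}(b)$ such that, with probability at least $1-2^{-b}$, the record has no marked transplant at $T=2^b$ and at least $(1-2\eta)rT$ at $T=4^b$.*

*(c) Given an exchange ($\lambda$ in unary), its current pool and a round $T$ (in binary), it is PSPACE-hard to distinguish whether a marked patient arriving in round $T$ is transplanted with probability at most $0.01$ or at least $0.99$. For test-first exchanges, this problem is solvable in randomized polynomial time.*

Under test-first, the two pools in (a) would merge in $O(\log\lambda)$ rounds, by Proposition 3.1. In (b), the error allowed by Theorem 3.2 for a single score is $O(2^{-b/2})$ at both times. Yet the recorded rates of marked transplants per arrival differ by $1/\mathrm{poly}(b)$. So no target $\mu$ makes that theorem true for match-first exchanges, even if its constant may grow polynomially with $\lambda$.

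## 6 Discussion

A balance between arrivals and departures does not by itself make a match record trustworthy. In pairwise exchange it does so when crossmatches are resolved before commitment, and it can fail completely otherwise. Re-solving after a failed test is usually motivated by the transplants it recovers. Our results show that it also makes outcomes learnable.

The results have limits. The populations in Theorem 5.1 are engineered, and their size grows as $\varepsilon$ shrinks. They rule out a general guarantee, but do not show that fielded exchanges behave this way. Theorem 3.2 does not cover longer cycles or chains. Nor does it cover organ quality, which depends on a patient's partner and can change along a whole alternating path.

## A Proofs of Results from Sections 3 and 4

Let $\kappa_v$ be the uniform probability measure on the $\ell$ points $(x_v,a,O(v),\mathbf 1[W(v)>a])$, so that $h(v)=\kappa_v(h)$. We identify $R_T$ with $\sum_{v\in R_T}\kappa_v$. For a signed measure $\nu$, let $\|\nu\|_1$ be the total mass of $|\nu|$, and let $\|\nu\|_{\mathcal H}=\sup_{h\in\mathcal H}|\nu(h)|\le\|\nu\|_1$. In this appendix, $C$ denotes universal constants.

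### A.1 The Influence of One Vertex

**Lemma A.1.** *Run two test-first exchanges with the same randomness, one of which has an extra vertex $z$, either in its opening pool or as an arrival. Let $\zeta$ be the number of $t$ with $V(t)\ne V'(t)$.*

*(i) The pools always differ in at most one vertex. In each round that begins with a difference, or in which $z$ arrives, they merge permanently with conditional probability $\delta$.*

*(ii) At most one vertex other than $z$ has different values of $O$ in the two runs, and $\sum_{v\ne z}\|\kappa_v-\kappa'_v\|_1\le2+2\zeta/\ell$.*

*(iii) $\|R_T-R'_T\|_1\le4+2\zeta/\ell$, and $\mathbb E(4+2\zeta/\ell)^2\le49$.*

*Proof.* We begin with the classical alternating-path argument. Let $M$ and $M'$ be the best matchings of graphs $G$ and $G-u$. Suppose a component of $M\triangle M'$ avoids $u$. We can switch along it in either matching, and the two switches change the indicator vectors by opposite amounts. One of them is therefore a strict improvement, in weight or in the tie-break, which is a contradiction.

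So $M\triangle M'$ is empty or is a single path ending at $u$. In the first case, the unmatched sets differ only in $u$. In the second, they differ only in the other endpoint of the path.

Apply this in each round to the graph of swaps that pass. Common swaps have equal weights in the two runs. The discrepant vertex is determined before that round's expiry coins are drawn, and if it expires, the runs coincide from then on. This proves (i).

A vertex has $O(v)=0$ exactly when it is still unmatched as its expiry coin first comes up. If $O(v)\ne O'(v)$, then $v$ is the discrepancy at that moment and the runs merge. This can happen only once. Also,
$$\sum_{v\ne z}|W(v)-W'(v)|\le\sum_t|V(t)\triangle V'(t)|=\zeta.$$
When $O(v)=O'(v)$, we have $\|\kappa_v-\kappa'_v\|_1\le2|W(v)-W'(v)|/\ell$. This proves (ii).

A vertex in exactly one of the records is either $z$ or the discrepancy at time $T$. These add at most $2$ to the bound. By (i), $\mathbb E\zeta^2\le2/\delta^2\le2\ell^2$. Since $4+2\sqrt2<7$, (iii) follows. □

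Proposition 3.1 follows from (i) by changing the opening pool one vertex at a time.

### A.2 From Influence to Uniform Convergence

Let $\omega$ be the Poisson process of arrivals in rounds $1,\dots,T$. Each point carries its round, features, lottery number and expiry coins. Each pair of points carries an independent crossmatch mark. The intensity $\Lambda$ of $\omega$ has total mass $n$.

**Lemma A.2.** *If $F(\omega)$ is a measure with $\mathbb E\|F\|_1<\infty$, then*
$$\mathbb E\|F-\mathbb EF\|_{\mathcal H}\le C\Big(d\int\mathbb E\|F(\omega+z)-F(\omega)\|_1^2\,\Lambda(dz)\Big)^{1/2}.$$

*Proof.* We use the following consequence of Theorem 1.2 of Ivanisvili *et al.* [2020]. Let $g$ map $\{-1,1\}^J$ to a seminormed space, and let $\sigma$ be uniform on the cube. Let $D_jg(\sigma)$ be half the difference between $g(\sigma)$ and its value with coordinate $j$ flipped. Then
$$\mathbb E\|g-\mathbb Eg\|\le\frac\pi2\,\sup_\xi\,\mathbb E\Big\|\sum_j\xi_jD_jg(\sigma)\Big\|,\tag{3}$$
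where $\xi$ ranges over vectors of independent, centered, unit-variance variables, independent of $\sigma$.

We first bound such sums for fixed signed measures $\nu_j$. Put $S^2=\sum_j\|\nu_j\|_1^2$, and define the probability measure $Q=S^{-2}\sum_j\|\nu_j\|_1|\nu_j|$. By Cauchy–Schwarz,
$$\sum_j\nu_j(h-h')^2\le S^2\|h-h'\|^2_{L^2(Q)}.$$
For every $Q$ and $u\in(0,1]$, the class $\mathcal H$ has an $L^2(Q)$ cover of radius $u$ and size at most $(C/u)^{Cd}$ [Haussler, 1995]. Dudley's entropy bound therefore gives $\mathbb E\|\sum_j\sigma'_j\nu_j\|_{\mathcal H}\le CS\sqrt d$ for uniform signs $\sigma'$. Symmetrizing $\xi$ and applying this to the measures $\xi_j\nu_j$ gives
$$\mathbb E\Big\|\sum_j\xi_j\nu_j\Big\|_{\mathcal H}\le C\sqrt d\;\mathbb E\Big(\sum_j\xi_j^2\|\nu_j\|_1^2\Big)^{1/2}\le CS\sqrt d.\tag{4}$$

Now draw a Poisson process of intensity $2\Lambda$ with pair marks, and give its points uniform signs $\sigma$. Let $g(\sigma)$ be $F$ evaluated on the positive points. The positive and negative points form independent copies of $\omega$. Hence
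$$\mathbb E\|F-\mathbb EF\|_{\mathcal H}\le\mathbb E\|g(\sigma)-g(-\sigma)\|_{\mathcal H}\le2\,\mathbb E\|g-\mathbb E_\sigma g\|_{\mathcal H}\le C\Big(d\,\mathbb E\sum_j\|D_jg\|_1^2\Big)^{1/2}.$$
The last step uses (3), (4) and Jensen's inequality. By the Mecke formula, $\mathbb E\sum_j\|D_jg\|_1^2$ is half the integral in the statement. □

### A.3 Proof of Theorem 3.2

Lemmas A.1(iii) and A.2 give $\mathbb E\|R_T-\mathbb ER_T\|_{\mathcal H}\le C\sqrt{dn}$.

For the bias, run the steady state $V^*$ with the same randomness, and let $\bar V=\mathbb E|V^*(0)|\le\lambda/\delta$. The vertices leaving in round $t$ after waiting $w$ rounds are those of $A(t-w)$ with $W=w$. Summing over $w$ and using stationarity, the departures of each round have mean measure $\lambda\mu$. So the stationary record for rounds $1,\dots,T$ has mean $n\mu$.

Removing the vertices of $V^*(0)$ one at a time and applying Lemma A.1(iii) gives
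$$\|\mathbb ER_T-n\mu\|_1\le7\bar V.\tag{5}$$
Since $T\ge1/\delta$, Proposition 3.1 gives $\bar V\le\mathbb E|V(T)|+\bar V/e$. Thus $\bar V\le2n(1-\tau(T))$, which proves (1). Adding the vertices of an opening pool one at a time proves the last sentence of the theorem.

For (2), apply Lemma A.2 to $F=\lambda s\,\mu_{T,s}$. Lemma A.1(ii), applied from round $T$ onward, shows that an extra arrival changes $F$ by at most $7\cdot\mathbf 1[V(T)\ne V'(T)]$ in $\|\cdot\|_1$. For an arrival in round $t$, this event has probability $(1-\delta)^{T-t+1}$. The integral in Lemma A.2 is therefore at most $49\lambda/\delta$. Similarly,
$$\|\mathbb EF-\lambda s\mu\|_1\le7\,\mathbb E|V(T)\triangle V^*(T)|\le7(\lambda/\delta)(1-\delta)^T.$$
Dividing by $\lambda s$ gives (2). □

### A.4 Proof of Theorem 4.1

Project all measures onto the coordinates $(x,o)$. By Lemma A.1, one arrival then changes $R_T^\theta$ by at most $4$, for every $\theta$. Repeat the proof of Lemma A.2 with the seminorm $\sup_\theta\|\cdot\|_{\mathcal H}$, and condition on the doubled process, which has $J\sim\text{Poisson}(2n)$ points.

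As in Gupta and Roughgarden [2017], we count the distinct behaviors of the algorithm. Every comparison of two matchings depends on $\theta$ only through the sign of $\theta\cdot a$, for an integer vector $a$ with $\|a\|_\infty\le\phi_{\max}J$. There are $Y\le(2\phi_{\max}J+1)^k$ such vectors. They produce at most $(2Y+1)^k$ sign patterns on $\mathbb R^k$.

Parameters with the same pattern behave identically on every subset of the points. The covering numbers in Dudley's bound are therefore multiplied by at most $(2Y+1)^k$, and the right side of (4) becomes
$$C\sqrt{J\big(d+k^2\log(2+\phi_{\max}J)\big)}.$$
To average over $J$, use Jensen's inequality and $\mathbb E[Jf(J)]=2n\,\mathbb Ef(J+1)$. Dividing by $n$ gives the first term of the theorem. The second comes from (5), since $\bar V\le\lambda/\delta$ for every $\theta$. □

## B Proofs of Results from Section 5

Following von Neumann [1956], we represent each bit by a large count and restore it at every gate. Sections B.1–B.4 prove Theorem 5.1.

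### B.1 The Population

Choose an integer $\rho$ with $q:=e^{-\rho}\le\eta/200$, and set
$$p=1-q,\qquad\beta=\varepsilon(1-\delta),\qquad M=\lceil2/(p\beta)\rceil,\qquad G=Mp\beta\in[2,3].$$
Next choose $\gamma>0$ small in terms of $\varepsilon,\delta,\eta$. Finally let $K=K_0N$, where the integer $K_0$ is large in terms of all these constants. The notation $O(\gamma N)$ hides factors that depend only on $\varepsilon,\delta,\eta$.

Each gate $k$ other than the output has its own path of classes,
$$H-B-B'-(L-S-S'-L')-\cdots-(L-S-S'-L')-Z.$$
Each bracket is a *stage* with its own four classes. The path has $M$ stages for each wire leaving $k$. The output gate has only the path $H-Z$, and its class $Z$ is the marked class.

Each stage has two further classes $P$ and $P'$. Each gate with at least one stage has two further classes $E$ and $Z'$. Every vertex of $L,L',P,P'$ carries a uniform *tissue type* in $\{1,\dots,K\}$. The apparently compatible swaps are exactly the following:

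- all pairs from consecutive classes of a path;
- within a stage, $L$–$P$ pairs and $L'$–$P'$ pairs of equal tissue type;
- for a stage belonging to the wire $i\to k$, all pairs between its class $P$ and the class $H$ of gate $k$;
- within a gate, all pairs between $E$ and the classes $P$, $P'$ and $Z'$.

| Class | Arrival rate | Priority | CPRA |
|---|---|---|---|
| $H$ | $N+\mathrm{indeg}(k)\,[M(\rho K-3pN/q)-2GN]$ | 3 | 0 |
| $B$ | $2N$ | 3 | 0 |
| $B'$ | $3N$ | 3 | 0 |
| $L,\ L'$ | $3N/q$ each | 3 | 0 |
| $S,\ S'$ | $3N$ each | 3 | $\varepsilon$ |
| $P,\ P'$ | $\rho K$ each | 3 | 0 |
| $E$ | twice the total rate of the gate's classes $P,P'$ | 3 | 0 |
| $Z'$ | twice the rate of $E$ | 2 | 0 |
| $Z$ | $3N$, or $(1+\eta/2)N$ if marked | 1 | 0 |

Table 1: The classes of gate $k$. Rates are rounded to integers.

Call the priority-3 vertices *core*. Only swaps on the links $L$–$S$, $S$–$S'$ and $S'$–$L'$ can fail.

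The opening pool is as follows. For each gate with $z_k(0)=0$, each of its classes $L,S,S',L'$ receives $\lfloor2\beta N\rfloor$ vertices, with distinct tissue types where these apply. There are no other vertices and no known failures.

### B.2 The Selected Matching

Fix a round, and let $n_X$ be the size of class $X$ after arrivals.

Suppose some matching covers the core. Then every maximum-weight matching does too. Otherwise, their symmetric difference has a path starting at an uncovered core vertex. This path is augmenting or ends at a vertex of lower priority, and switching along it increases the weight.

For a matching that covers the core, let $r_L$ and $r_{L'}$ count the $L$–$P$ and $L'$–$P'$ swaps of a stage. Let $J_k$ count the $P$–$H$ swaps at gate $k$, and put $y_k=n_H-J_k$. These numbers determine the number of swaps, or *flow*, on every link of every path. The first link carries $y_k$, and each later core class sends all its remaining vertices to the next link.

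In particular, up to terms that depend only on the pool, the flow into $Z$ at gate $k$ is $-J_k+\sum r_L-\sum r_{L'}$, summed over that gate's stages. The remaining vertices of $P$ and $P'$ are matched to $E$, and the rest of $E$ is matched to $Z'$. So the total flow into the classes $Z'$ is a constant plus $\sum J_k+\sum r_L+\sum r_{L'}$. The weight of the matching is therefore
$$\text{const}+\sum_kJ_k+3\sum r_L+\sum r_{L'}.\tag{6}$$

Let $r_L^*$ and $r^*_{L'}$ be the largest possible numbers of disjoint $L$–$P$ and $L'$–$P'$ swaps. Define
$$U_k=\sum(n_P-r_L^*),\qquad J_k^*=\min(n_H,U_k),$$
where the sum is over the stages of wires entering $k$. Every matching has $J_k\le J_k^*+\sum(r_L^*-r_L)$, summed over the same stages. Lowering one $r_L$ by a unit thus loses $3$ in (6) and recovers at most $1$.

We conclude: **if some core-covering matching attains all the starred values, then every maximum-weight matching covers the core and attains them.** In that case,
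$$y_k=(n_H-U_k)_+.\tag{7}$$

### B.3 Good Rounds

Call a round *good* if the following hold.

- (G1) The arrivals of each class are within $\gamma N$ of the rate in Table 1.
- (G2) In each class $L,S,S',L'$, the number of vertices carried over is within $\gamma N$ of its conditional mean given the previous selected matching. In round 1 there is nothing to check.
- (G3) In each stage, $|r_L^*-pn_L|\le\gamma N$ and $|r^*_{L'}-pn_{L'}|\le\gamma N$.
- (G4) No vertex has waited more than $N/4$ rounds.

Consider the event that round $t$ is not good, although all earlier rounds were good and their selected matchings covered the core. We claim that its probability is at most $Cme^{-cN}$.

Condition (G1) is a Poisson tail bound, and (G4) follows from the geometric lifetimes.

For (G2), the previous round's selected swaps had never been tested before, and no swap has both ends in one class. The count is therefore a sum of independent indicators. There are $O(N)$ of them, since in good rounds $n_X(t)\le(1-\delta)n_X(t-1)+O(N)$. Hoeffding's inequality applies.

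For (G3), let $X$ be $n_L$ minus the number of tissue types present in $L$. Then $X\le\sum_j(Y_j-1)_+$, where $Y_j$ counts the unexpired $L$-vertices of type $j$, whether matched or not. The $Y_j$ are independent. Each is Poisson with mean at most $u=4N/(q\delta K)$, plus at most one opening vertex for at most $2N$ values of $j$.

The sum thus has mean at most $Ku^2/2+2Nu$, which is below $\gamma N/4$ for large $K_0$. By Bernstein's inequality, $X\le\gamma N/2$ except with probability $e^{-cN}$.

All $P$-vertices are new, because earlier ones were selected for swaps that cannot fail. Each tissue type present in $L$ therefore has a $P$-vertex independently with probability $p$. Now $r_L^*$ lies between this binomial count and the count plus $X$. Hoeffding's inequality gives (G3), and the same argument applies to $L'$. This proves the claim.

### B.4 One Round Computes One Step

In each stage, let $x$ and $x'$ be the flows on $L$–$S$ and $S'$–$L'$. We show by induction that if rounds $1,\dots,t$ are good, then the matching selected in round $t$ covers the core and satisfies:

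- (I1) $y_k=0$ if $z_k(t)=0$, and $|y_k-N|\le\eta N/4$ if $z_k(t)=1$.
- (I2) In every stage of gate $k$, $|x-(2N-y_k)|\le4qN$ and $|x'-x|\le4\gamma N/\delta$.

A bar denotes a value from the previous round. For $t=1$, set $\bar y_k=2Nz_k(0)$ and $\bar x=\bar x'=2N-\bar y_k$. These values satisfy (I2) and the only part of (I1) we use: $\bar y_k=0$ for a zero bit, and $\bar y_k\ge(1-\eta/4)N$ for a one.

The core vertices carried over are exactly those whose swap failed and who did not expire. Their conditional means in $L$ and $L'$ are $\beta\bar x$ and $\beta\bar x'$. Failures on $S$–$S'$ contribute equally to the means in $S$ and $S'$. So (G1) and (G2) give
$$n_L=\frac{3N}q+\beta\bar x+O(\gamma N),\qquad n_{L'}=\frac{3N}q+\beta\bar x'+O(\gamma N),\tag{8}$$
$$|n_{S'}-n_S-\beta(\bar x'-\bar x)|\le4\gamma N.\tag{9}$$
The opening pool was chosen so that these also hold for $t=1$. We now compute the flows implied by the starred values, and then check that they can be realized.

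*The gate.* By (G1), (G3), (8) and (I2), a wire $i\to k$ contributes to $U_k$ the amount
$$M(\rho K-3pN/q)-G(2N-\bar y_i),$$
up to an error of $4GqN+O(\gamma N)$. There are at most two such wires. The rate of $H$ in Table 1 therefore gives
$$\Big|\,n_H-U_k-\Big(N-G\sum_{i\to k}\bar y_i\Big)\Big|\le24qN+O(\gamma N)\le\eta N/4.$$
If all inputs are zero, (7) gives $|y_k-N|\le\eta N/4$. If some input is one, then $G\ge2$ makes $n_H-U_k$ negative, so $y_k=0$. This is (I1).

*The path.* In each stage, $x'-x=n_{S'}-n_S$. By (9) and $\beta\le1-\delta$,
$$|x'-x|\le(1-\delta)\,4\gamma N/\delta+4\gamma N=4\gamma N/\delta.$$
The flow out of a stage exceeds the flow into it by
$$(n_{L'}-r^*_{L'})-(n_L-r^*_L)-(x'-x),$$
which is $O(\gamma N)$ by (G3), (8) and (I2). The flow out of $B'$ is $n_{B'}-n_B+y_k=N+y_k+O(\gamma N)$. There are at most $2M$ stages, so the flow into every stage, and into $Z$, is also $N+y_k+O(\gamma N)$. Consequently,
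$$x=(n_L-r_L^*)-(N+y_k)+O(\gamma N)=2N-y_k+q\beta\bar x+O(\gamma N).$$
Since $0\le\bar x\le3N$, this gives (I2) for small $\gamma$.

*Realizability.* All these flows are nonnegative. In particular, $x$ and $x'$ lie in $[0.9N,2.1N]$, and the $S$–$S'$ flow $n_S-x$ exceeds $N/2$.

The flow into an unmarked class $Z$ is below $2.5N$, and the flow into the marked class is at most $(1+\eta/4)N$. New arrivals suffice for both. By (G1), $E$ can absorb all of its gate's classes $P$ and $P'$, and $Z'$ can absorb all of $E$.

It remains to avoid swaps known to fail. First reserve the $L$–$P$ and $L'$–$P'$ swaps, and divide the other vertices of each class among its links according to the flows. A link on which failures are possible receives $f\ge N/2$ vertices on each side. By (G4), each vertex has failed with at most $N/4\le f/2$ partners. Hall's theorem then gives a perfect matching on the link.

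The starred values are thus attained, and Section B.2 completes the induction. A union bound with Section B.3 shows that all $T$ rounds are good with probability at least $1-CmTe^{-cN}$.

Marked swaps never fail, so the number of marked transplants is the value $y_k$ of the output gate. It is either $0$ or at least $(1-\eta/4)N\ge(1-\eta)r$, as Theorem 5.1 requires. □

### B.5 Proof of Corollary 5.2

For (a), take two gates that feed each other, and wire the second to the output. The states $(1,0,1)$ and $(0,1,0)$ are both fixed points. Apply Theorem 5.1 with $m=3$ and $T=\lfloor e^{cN/2}\rfloor$, noting that $\lambda=\Theta(N)$.

For (b) and (c), we use a standard encoding of an iterated circuit $\Phi$. Represent each bit together with its complement, which makes the circuit monotone. Arrange it in alternating OR and AND layers with fan-in and fan-out at most two, padding with one-input gates. Two NOR layers compute an OR layer followed by an AND layer.

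Identify the last layer with the input layer, obtaining a ring of $D$ layers and polynomial size. Initialize every layer with its value on a starting string $s$. The input layer then holds $\Phi^{\lceil t/D\rceil}(s)$ at time $t$. An output gate fed by the complement of a chosen bit reports that bit one step later. Padding leaves room for this extra wire.

For (b), let $\Phi$ increment a counter from $0$ and stop at $2^b$, and report whether it has stopped. The output is $0$ through round $2^b$ and $1$ after round $D2^b$. Here $D$ and $m$ are polynomial in $b$. Take $N$ to be a large multiple of $b$, and apply Theorem 5.1 with $T=4^b$.

For (c), let $\Phi$ be the step map of a polynomial-space machine that halts within $2^b$ steps, with halting configurations fixed. Report whether it has accepted. Enlarging $b$ if necessary, assume that $2^b$ is much larger than $D$ and all fixed constants. Set $T=4^b$ and use Theorem 5.1 with $\eta=\delta/400$. A polynomial $N$ makes the simulation valid through round $2T$, except with probability $\min(\eta,10^{-6})$.

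By the Mecke formula, the probability in (c) is the expected number of marked round-$T$ arrivals who are ever transplanted, divided by $r$. If the machine rejects, such a transplant requires a failed simulation or a wait of more than $T$ rounds. By Cauchy–Schwarz, the probability is at most $\sqrt{2\cdot10^{-6}}+(1-\delta)^T<0.01$.

Suppose the machine accepts, and let $Y_t$ count the marked vertices left after the swaps of round $t$. Always $\mathbb EY_t\le r/\delta$. For $D2^b<t\le T$,
$$\mathbb EY_t\le(1-\delta)\,\mathbb EY_{t-1}+r-(1-\eta)^2r\le(1-\delta)\,\mathbb EY_{t-1}+2\eta r.$$
Hence $\mathbb EY_T\le3\eta r/\delta<0.01r$, and the probability exceeds $0.99$. This proves PSPACE-hardness.

For a test-first exchange, the expected pool size never exceeds $|V(0)|+\lambda/\delta$. By Proposition 3.1, it suffices to simulate the last $O(\delta^{-1}\log(2+|V(0)|+\lambda/\delta))$ rounds before $T$ from an empty pool, or all rounds from $V(0)$ if $T$ is smaller. We then insert the patient and continue for $O(1/\delta)$ rounds. Both truncations cause arbitrarily small constant error, and each round is a polynomial-time weighted matching. □
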